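# Model-Free Testing and Selection of Rows with Non-Normal Matrix-Valued Predictors and Generic Column Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Dong (2020) test whether given rows of a $p\times q$ predictor $X$ suffice for a response, assuming that $X$ is matrix normal and $p$ is fixed. We remove both assumptions in the model where the response depends on $X$ only through $XB$, for an unknown $q\times d$ loading $B$ with $d<q$. The hypothesis is that $s$ given rows suffice, with $s,q,d$ fixed. A test must be valid for every link and every predictor distribution whose $(s+1)$-row marginal densities obey a common bound, at all loadings outside a small set that may depend on that distribution. We prove that, up to logarithmic factors, the smallest signal detectable from $n$ observations is

$$n^{-1/2}+\big(p^{s/2}/n^{q-d}\big)^{1/(s+q-1)}$$

when $p\le n^{2(q-d)/s}$, and that it is bounded away from zero for larger $p$. The signal is a kernel conditional covariance for one additional row. Under the alternative only, this row and the $s$ given rows are assumed to have a smooth joint density. For fixed dimensions and any bounded positive density, we also recover the active rows and columns consistently under every link, at almost every loading on the active columns, provided that there are more than $d$ of them.

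**Keywords:** Conditional independence; Dimension folding; Matrix-valued predictors; Minimax testing; Model-free variable selection

## 1 Introduction

In multichannel recordings such as electroencephalography, each subject contributes a matrix $X$ of channels by time points, and one asks which channels and times carry information about a response $Y$. Dimension folding (Li et al., 2010) reduces such a predictor to a few combinations of its rows and columns without specifying a link function. Li and Dong (2020) turned this idea into a method of variable selection. They expressed the contribution of rows, columns and submatrices as conditional independence hypotheses, derived tests, and proved selection consistency.

Their theory requires a matrix normal predictor of fixed dimensions and excludes symmetric links. They name growing dimensions and non-normal predictors as directions for further work. Other model-free methods also restrict the predictor or the link. Inverse regression methods use linearity conditions (Yu et al., 2016). Knockoffs need the predictor distribution or a parametric model for it (Candès et al., 2018; Huang and Janson, 2020). Nonparametric tests need smoothness, or regression functions that can be estimated accurately (Neykov et al., 2021; Shah and Peters, 2020).

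Some restriction is unavoidable. Over all distributions with a density, a valid test of conditional independence has no power (Shah and Peters, 2020), and even pointwise asymptotic level is incompatible with consistency against every alternative (Sutherland, 2026). The classical response in dimension reduction is to ask for guarantees at *most* loadings. Hall and Li (1993) and Steinberger and Leeb (2018) show, under moment conditions, that linearity then holds approximately in high dimension. Their error does not decrease with the sample size, however, and their results do not cover the coordinate subspaces that matter for variable selection.

In this article we use the fact that a matrix has two sides. Rows can be selected while genericity is asked only of a $q\times d$ column loading. With $s,q,d$ fixed, we construct a test that $s$ given rows suffice. It is valid for every link and every design with bounded $(s+1)$-row densities, outside a small set of loadings. Consider alternatives in which one further row carries a signal and has a smooth joint density with the given rows. We show that the optimal detectable signal is, up to logarithmic factors, the minimum of $1$ and

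$$\rho=n^{-1/2}+\big(p^{s/2}/n^{q-d}\big)^{1/(s+q-1)}. \tag{1}$$

Thus the number of rows that can be screened has the sharp exponent $2(q-d)/s$. For the single-row hypothesis of Li and Dong (2020), with $p$ fixed and $d=1$, the parametric exponent is attainable exactly when $q\ge p$.

Several ingredients are known. Typical projections of a measure are smoother than the measure itself (see Peres and Schlag, 2000). Our statistic is a density-weighted $U$-statistic in the style of Delgado and González Manteiga (2001). The balance of its bias and variance, and the use of correlated rough nuisance functions for lower bounds, follow Robins et al. (2009). When $p$ grows and $d>1$, these ingredients do not give (1), because the frequencies retained by the statistic should adapt to the row and the loading. We locate those frequencies through a volume inequality for sets of matrices with small joint determinants. Its vector case goes back to Macbeath (1951), and its use here is close in spirit to the nonconcentration inequalities of Gressman (2022).

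Section 2 gives the model. Section 3 develops the test, and Section 4 gives the matching lower bound. Section 5 treats recovery of the active sets, and Section 6 lists what remains open. All proofs are in the Appendix.

## 2 The General Framework

Let $(X^{(i)},Y^{(i)})$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^{p\times q}\times\mathbb R$. We call the law of $X$ the *design* and the conditional law of $Y$ given $X$ the *link*. Fix integers $s\ge1$ and $q>d\ge 1$, and let $p>s$. Let $\mu$ be the uniform probability measure on the loadings $\{B\in\mathbb R^{q\times d}:B^{\rm T}B=I_d\}$. The column folding model is

$$Y\perp\!\!\!\perp X\mid XB, \tag{2}$$

where $d$ is known and $B$ is unknown. Let $\mathcal P_M$ be the class of designs under which every $s+1$ rows have a joint density bounded by $M$. No moments are required.

For $\mathcal D\subset\{1,\dots,p\}$ with $|\mathcal D|=s$, write $W=X_{\mathcal D,\cdot}$. We test whether

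$$H_{0,\mathcal D}(B):\quad Y\perp\!\!\!\perp X\mid WB \tag{3}$$

holds for some $B$. If (2) holds and $X$ has an almost everywhere positive density, then (3) is equivalent to the hypothesis $Y\perp\!\!\!\perp X\mid X_{\mathcal D,\cdot}$ of Li and Dong (2020); see the proof of Theorem 3. Their single-row hypothesis is the case $s=p-1$.

**Definition 1.** A test is *$(\alpha,\eta)$-valid* if for every design in $\mathcal P_M$ there is a set $\mathcal N$ of loadings, with $\mu(\mathcal N)\le\eta$, such that the rejection probability is at most $\alpha$ for every $B\notin\mathcal N$ and every link satisfying $H_{0,\mathcal D}(B)$.

The link may depend on both the design and the loading. Throughout, $\|\cdot\|$ is the Frobenius or Hilbert norm, and $|R|$ is the volume of a set $R$ of matrices. Positive constants $c,C,n_0$ depend only on $s,q,d,M$ and the error parameters in the statement concerned.

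## 3 Procedures to Test a Set of Rows

### 3.1 Population Level Development

For $j\notin\mathcal D$, let $Z=Z_j=X_{\mathcal D\cup\{j\},\cdot}$. Put $u=e^{-\|Z\|^2}$ and

$$\phi=\big(Z^{\mathbf k}/\sqrt{\mathbf k!}\big)_{\mathbf k}\in\ell^2,$$

where $\mathbf k$ runs over all multi-indices. Thus $\phi$ lists the monomials in $Z$, starting with $1$, and $\|\phi\|=e^{\|Z\|^2/2}$. Let $\psi=\psi(Y)$ be the feature map of the Gaussian kernel, so that $\langle\psi(y),\psi(y')\rangle=e^{-(y-y')^2/2}$.

For $\chi\in\{1,\phi,\psi,\phi\otimes\psi\}$, let $F_\chi^B$ be the Lebesgue density on $\mathbb R^{s\times d}$ of the measure $E\{u\chi I(WB\in\cdot)\}$. Define

$$\theta_j(B)=\int\big(F_1^BF^B_{\phi\otimes\psi}-F^B_\phi\otimes F^B_\psi\big)\,dt,\qquad \delta_j=\inf_B\|\theta_j(B)\|.$$

This weighted conditional covariance takes the place of the trace difference of Li and Dong (2020). Since $\phi$ contains all monomials, symmetric links cause no difficulty.

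For a bounded set $R=-R\subset\mathbb R^{s\times d}$, let $K_R(t)=(2\pi)^{-sd}\int_R\cos\langle A,t\rangle\,dA$. With primes marking an independent observation, set

$$h_{j,B,R}=\tfrac12\,uu'\,K_R\{(W-W')B\}\,(\phi-\phi')\otimes(\psi-\psi'),\qquad \theta_{j,R}(B)=E(h_{j,B,R}).$$

The bias is governed by the *energy measure*

$$\nu_{j,B}(dA)=\big\|E\{u\phi\, e^{i\langle A,WB\rangle}\}\big\|^2\,dA,$$

which does not involve the link. Let $R_0=[-n^{1/(sd)},n^{1/(sd)}]^{s\times d}$ and $\omega_j(n)=\sup_B\nu_{j,B}(R_0^c)^{1/2}$. We call $Z_j$ *regular* if its density has continuous partial derivatives up to order $sd$, all bounded by $M$.

**Proposition 1.** *Suppose the design belongs to $\mathcal P_M$. Then, for every link,*

1. *$\theta_j(B)=0$ if and only if $Y\perp\!\!\!\perp Z_j\mid WB$.*
2. *$\|\theta_{j,R}(B)-\theta_j(B)\|\le C\nu_{j,B}(R^c)^{1/2}$.*
3. *$\omega_j(n)\to0$ and $\theta_j$ is continuous. If $Z_j$ is regular, then $\omega_j(n)\le C/n$.*

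### 3.2 The Energy at a Typical Loading

For matrices with a common number of columns, define

$$\Delta(A_1,\dots,A_k)=\det\big(I+A_1^{\rm T}A_1+\dots+A_k^{\rm T}A_k\big)^{1/2}.$$

Note that $\Delta(A)\ge\|A\|$.

**Proposition 2.** *Suppose the design belongs to $\mathcal P_M$. For $1\le k\le d+1$, let $S_{j,k}(B)=\int\Delta(A_1,\dots,A_k)^{q-d}\,d\nu_{j,B}^{\otimes k}$. Then $\int S_{j,k}\,d\mu\le C$.*

The case $k=1$ gives $(q-d)/2$ square-integrable derivatives at a typical loading. Used with a fixed region $\{\Delta(A)\le T\}$, it leads to (1) with $p^{(s+d-1)/2}$ in place of $p^{s/2}$. The cases $k>1$ show that unusually large energy must be concentrated on a small set. The next two results make this precise.

**Proposition 3.** *Let $Q,L\ge1$. Suppose $R\subset\mathbb R^{s\times d}$ is compact and*

$$\Delta(A_1,\dots,A_k)\le QL^k\quad\text{for all }A_1,\dots,A_k\in R,\quad 1\le k\le d+1. \tag{4}$$

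*Then $|R|\le CQ^sL^{s+d-1}\log^d(2QL)$.*

Let $\mathcal L$ be the linear span of the minors of $A\in\mathbb R^{s\times d}$ of all orders, including the constant $1$, and let $N=\dim\mathcal L$. A *cell* is a set $\{A:|\ell_1(A)|\le1,\dots,|\ell_N(A)|\le1\}$ with $\ell_1,\dots,\ell_N\in\mathcal L$.

**Proposition 4.** *Let $Q,L\ge1$. Suppose $\nu$ is a finite absolutely continuous measure on $\mathbb R^{s\times d}$, of total mass at least $L^{-(q-d)}$, such that $\int\Delta^{q-d}\,d\nu^{\otimes k}\le Q^{q-d}$ for $1\le k\le d+1$. Then at least half of its mass lies in a cell that is contained in $\{\|A\|\le CQL\}$ and has volume at most $CQ^sL^{s+d-1}\log^d(2QL)$.*

### 3.3 Sample Level Test

Call a set *admissible* if it has volume at most $n^2\rho^2\log^{d+2}n$ and is the union of $R_0$, at most $\lceil\log_2n\rceil$ cells contained in $\{\|A\|\le n^3\}$, and the negatives of these cells.

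Split the sample into $m=\lceil\log^3n\rceil$ blocks of size $\lfloor n/m\rfloor$, discarding the remainder. In each block, average $h_{j,B,R}$ over all pairs of distinct observations and take the norm. Let $\hat\delta_j(B,R)$ be the $\lceil m/2\rceil$th smallest of these $m$ norms.

**Proposition 5.** *Suppose the design belongs to $\mathcal P_M$, $n\ge n_0$ and $p\le n^{2(q-d)/s}$. For every link, with probability at least $1-n^{-2}$,*

$$\big|\hat\delta_j(B,R)-\|\theta_{j,R}(B)\|\big|\le Cn^{-1}|R|^{1/2}\log^3n$$

*simultaneously for all $\mathcal D$ of size $s$, all $j\notin\mathcal D$, all $B$ and all admissible $R$.*

This suggests the following row sufficiency (RS) test.

- **RS.1** For each $j\notin\mathcal D$, let $\hat\delta_j$ be the infimum of $\hat\delta_j(B,R)$ over loadings $B$ and admissible sets $R$.
- **RS.2** Reject if $\max_j\hat\delta_j>\lambda$, where $\lambda=\rho\log^{d+4}n$.

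The test does not use $B$, $M$ or $\eta$.

**Theorem 1.** *Fix $M$ and $\eta>0$. Suppose $n\ge n_0$ and $s<p\le n^{2(q-d)/s}$. Then*

1. *The RS test is $(n^{-2},\eta)$-valid, with exceptional sets that do not depend on $n$.*
2. *For every design in $\mathcal P_M$ and every link, it rejects with probability at least $1-n^{-2}$ if*

$$\delta_j\ge2\lambda+C\omega_j(n)\quad\text{for some }j\notin\mathcal D. \tag{5}$$

*In particular, (5) holds if some $Z_j$ is regular and has $\delta_j\ge3\lambda$.*

Regularity plays no role in validity. In part 2 it concerns only the rows in $\mathcal D\cup\{j\}$, and no loading is excluded.

## 4 A Lower Bound for All Valid Tests

**Theorem 2.** *Let $\alpha,\eta,\gamma>0$ with $\alpha+\eta+\gamma<1$, and let $M\ge M_0(s,q,d,\gamma)$. For all $n\ge1$ and $p>s$, every $(\alpha,\eta)$-valid test has power at most $\alpha+\eta+\gamma$ at some distribution with design in $\mathcal P_M$ such that, for some $j\notin\mathcal D$ and some $B$,*

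$$Y\perp\!\!\!\perp X\mid Z_jB,\qquad Z_j\text{ is regular},\qquad \delta_j\ge c\min(1,\rho).$$

*This remains true if the test is given $B$.*

These alternatives satisfy (2) and are of the kind covered by Theorem 1, so the two bounds differ by a factor $C\log^{d+4}n$. When $p\asymp n^\beta$, there are three regimes.

| Range | Smallest detectable signal, up to logarithms |
|---|---|
| $s\beta\le q-s-2d+1$ | $n^{-1/2}$ |
| $q-s-2d+1<s\beta<2(q-d)$ | $n^{-(q-d-s\beta/2)/(s+q-1)}$ |
| $s\beta\ge2(q-d)$ | bounded away from zero |

The cost of many rows is polynomial in $p$. Each inactive row can imitate a rough link along its own small set of directions, and many rows together cover most loadings.

## 5 Procedures to Recover the Active Sets

### 5.1 A Growing Number of Rows

Following an idea of Peters et al. (2016), let $\hat{\mathcal A}$ be the intersection of all sets $\mathcal D$ of size $s$ that the RS test does not reject. Put $\hat{\mathcal A}=\emptyset$ if all are rejected.

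**Corollary 1.** *Suppose $n\ge n_0$ and $2s\le p\le n^{2(q-d)/s}$. Fix a design in $\mathcal P_M$ and a set $\mathcal A$ of at most $s$ rows. For all $B$ outside a set of measure $2\eta$, and every link with $Y\perp\!\!\!\perp X\mid X_{\mathcal A,\cdot}B$, we have $\Pr(\hat{\mathcal A}\subseteq\mathcal A)\ge1-n^{-2}$. If in addition (5) holds for every $\mathcal D\not\supseteq\mathcal A$ of size $s$, then $\Pr(\hat{\mathcal A}=\mathcal A)\ge1-n^{-2}$.*

### 5.2 Rows and Columns in Fixed Dimensions

For fixed $p\ge2$, no signal condition is needed. Call row $j$ active if $Y\perp\!\!\!\perp X\mid X_{-j,\cdot}$ fails, and define active columns likewise.

To assess row $j$, take $\mathcal D=\{1,\dots,p\}\setminus\{j\}$, and select the row if $\inf_B\hat\delta_j(B,R_0)>1/\log n$. To assess column $k$, form the same statistic with $W=Z=X$ and $s=p$. Select the column if the infimum over loadings with zero $k$th row exceeds $1/\log n$.

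**Theorem 3.** *Suppose $p\ge2$ is fixed and $X$ has a bounded, almost everywhere positive density. Let $\mathcal B$ be a set of more than $d$ columns. For almost every loading $B$ among those whose rows outside $\mathcal B$ vanish, the following holds. For every link that satisfies (2) and has active column set $\mathcal B$, almost surely the selected rows and columns are exactly the active ones for all large $n$.*

Compared with Theorems 2 and 4 of Li and Dong (2020), this result assumes (2) with a generic loading. In exchange it needs no normality, moments or additive error, it covers symmetric links, and it allows every row to be active.

## 6 Concluding Remarks

A generic column loading can replace distributional and smoothness assumptions in the validity of row tests, and Theorems 1 and 2 give the cost of this replacement. Several questions remain. First, the bounds differ by logarithmic factors, and their constants depend on $s,q,d$ in a way that we have not tracked. Second, the RS test involves a large nonconvex search. It establishes what is statistically possible, and we make no claim about its speed or its behavior in small samples. Third, for non-regular alternatives we do not know whether the term $\omega_j(n)$ in (5) is necessary. Finally, when $s<p-1$ the test examines one additional row at a time. The optimal rate for signals that appear only in groups of rows is open.

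## Appendix: Proofs

We omit $j$ and $B$ from the notation when they are fixed. Let $B_\perp$ complete $B$ to an orthogonal matrix. The density bound gives, for every $g\ge0$,

$$E\{e^{-\|Z\|^2/2}g(WB)\}\le C\int e^{-\|t\|^2/2}g(t)\,dt. \tag{A.1}$$

Hence $\|F_\chi(t)\|\le Ce^{-\|t\|^2/2}$.

In the same way, $\Phi(\xi)=E\{u\phi e^{i\langle\xi,W\rangle}\}$, $\xi\in\mathbb R^{s\times q}$, is the Fourier transform of a function bounded in norm by $Ce^{-\|w\|^2/2}$. Let $\Phi^*(\xi)=\sup_{\|\xi'-\xi\|\le1}\|\Phi(\xi')\|^2$. Sobolev's inequality on unit balls, applied to each coordinate, and Plancherel's identity give

$$\int\Phi^*\le C\sum_{|\mathbf k|\le sq}\int\|\partial^{\mathbf k}\Phi\|^2\le C.$$

The density of $\nu_B$ is $\|\Phi(AB^{\rm T})\|^2$, which is at most $\Phi^*(AB^{\rm T}+VB_\perp^{\rm T})$ whenever $\|V\|\le1$. Integrating over $V$, we get, for $g\ge0$,

$$\int g\,d\nu_B\le C\int g(\xi B)\,I(\|\xi B_\perp\|\le1)\,\Phi^*(\xi)\,d\xi. \tag{A.2}$$

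In particular, $\nu_B$ has total mass at most $C$.

Under Lebesgue measure on $\mathbb R^{s\times k}$, the singular values $\sigma_1\ge\dots\ge\sigma_{\min(s,k)}$ have density proportional to

$$\prod_i\sigma_i^{|s-k|}\prod_{i<l}(\sigma_i^2-\sigma_l^2)\le\prod_i\sigma_i^{s+k-2i}. \tag{A.3}$$

It follows that, for $L\ge2$,

$$|\{A\in\mathbb R^{s\times k}:\Delta(A)\le L\}|\asymp L^{s+k-1}. \tag{A.4}$$

For the upper bound, integrate first over $\sigma_1\le L\prod_{i\ge2}(1+\sigma_i^2)^{-1/2}$. The remaining integrands decay like $\sigma_i^{1-2i}$, $i\ge2$, and are integrable. For the lower bound, take $\sigma_1\in[L/4,L/2]$ and the other singular values below a small constant.

### Proof of Proposition 1

Let $g(Z)=E(\psi\mid Z)$. Then

$$\theta(B)=E\big[u\phi\otimes\{F_1(WB)g(Z)-F_\psi(WB)\}\big].$$

If $g$ is a function of $WB$, the expression in braces vanishes. Conversely, if $\theta(B)=0$, all polynomial moments of the measure $u(F_1g-F_\psi)\Pr(Z\in dz)$ vanish. This measure has Gaussian tails, so its Fourier transform is entire and the measure is zero. Since $F_1(WB)>0$ almost surely, $g(Z)=E(\psi\mid WB)$. The mean of the Gaussian feature map determines a law on $\mathbb R$, because it determines the convolution of that law with a normal density. Part 1 follows.

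Convolution with $K_R$ is the orthogonal projection $\Pi$ onto frequencies in $R$. By symmetry,

$$\theta_R(B)=\int\{(\Pi F_1)F_{\phi\otimes\psi}-(\Pi F_\phi)\otimes F_\psi\}\,dt.$$

Since $F_1$ is a coordinate of $F_\phi$, part 2 follows from the Cauchy–Schwarz inequality and Plancherel's identity.

By (A.2), $\omega(n)^2\le C\int_{\|\xi\|\ge n^{1/(sd)}}\Phi^*\to0$. Thus $\theta$ is a uniform limit of the continuous functions $\theta_{R_0}$. Each derivative of $u\phi$ is bounded in norm by a polynomial times $e^{-\|z\|^2/2}$. If $Z$ is regular, the derivatives of $F_\phi^B$ up to order $sd$ are therefore bounded in $L^2$, uniformly in $B$. Hence $\int\|A\|^{2sd}\,d\nu_B\le C$, and $\omega(n)^2\le Cn^{-2}$. ∎

### Proof of Proposition 2

Stack $\xi_1,\dots,\xi_k$ into $\Xi\in\mathbb R^{ks\times q}$. Since $\Xi BB^{\rm T}\Xi^{\rm T}\preceq\Xi\Xi^{\rm T}$, we have $\Delta(\xi_1B,\dots,\xi_kB)\le\Delta(\Xi)$. By (A.2) and Fubini's theorem, it suffices to prove

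$$\mu\{\|\Xi B_\perp\|^2\le k\}\le C\Delta(\Xi)^{-(q-d)}.$$

Let $\Gamma\in\mathbb R^{q\times(q-d)}$ have independent standard normal entries. Its column space is uniformly distributed and independent of $\|\Gamma\|$, so we may take it to be the column space of $B_\perp$. Then $\|\Xi\Gamma\|\le\|\Xi B_\perp\|\|\Gamma\|$, and

$$\mu\{\|\Xi B_\perp\|^2\le k\}\Pr(\|\Gamma\|\le1)\le e^{k/2}E\,e^{-\|\Xi\Gamma\|^2/2}=e^{k/2}\Delta(\Xi)^{-(q-d)}.\qquad∎$$

### Proof of Proposition 3

*Step 1: an extremal set.* The nonempty compact sets satisfying (4) lie in the ball of radius $QL$ and form a compact family in the Hausdorff metric. If $R_l\to R'$ in this metric, then $|R_l\setminus R'|\to0$. So the maximal volume is attained, and a convergent sequence of maximizers also converges in the volume of the symmetric difference. We may therefore choose a maximizer $R^*$ that minimizes $\int_{R^*}\|A\|^2dA$ among all maximizers.

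*Step 2: symmetrization.* Fix a unit vector $v\in\mathbb R^d$ and write $A=A'+av^{\rm T}$, where $A'v=0$ and $a\in\mathbb R^s$. For fixed $A_1',\dots,A_k'$, the function $\Delta(A_1,\dots,A_k)$ is convex in $(a_1,\dots,a_k)$. Indeed, in an orthonormal basis starting with $v$, it is the norm of the wedge product of the columns of the stacked matrix $(I;A_1;\dots;A_k)$, and only the first column varies. It is also even, because $\Delta$ is unchanged when all the $A_i$ are multiplied on the right by $I-2vv^{\rm T}$.

Replace each fiber $\mathcal F=\{a:A'+av^{\rm T}\in R^*\}$ by

$$\mathcal F^*=\tfrac12(\operatorname{conv}\mathcal F-\operatorname{conv}\mathcal F).$$

This is a fiber combination in the sense of McMullen (1999). The new set is compact by Carathéodory's theorem, and it satisfies (4) by convexity and evenness.

The Brunn–Minkowski theorem gives $|\mathcal F^*|\ge|\operatorname{conv}\mathcal F|$. When the right side is positive, equality holds only if $\operatorname{conv}\mathcal F$ has a center of symmetry (Schneider, 2014, Theorem 7.1.1). By maximality, $|\mathcal F^*|=|\operatorname{conv}\mathcal F|=|\mathcal F|$ for almost every fiber. On such a fiber of positive volume, the operation only moves the center $a_0$ to the origin, up to a null set. This lowers the second moment by $|\mathcal F|\|a_0\|^2$, so minimality forces $a_0=0$ almost everywhere.

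Thus Lebesgue measure restricted to $R^*$ is invariant under right multiplication by every reflection, and hence by every orthogonal matrix. Replacing $R^*$ by the support of this measure, we may assume that $R^*$ itself is invariant.

*Step 3: singular values.* Let $A\in R^*$ and $r=\min(s,d)$. Put $\tau_i=\max\{1,\sigma_i(A)\}$ for $i\le r$ and $\tau_i=1$ for $i>r$. Let $x_l=\log(\tau_l/\tau_{l+1})\ge0$ for $l\le r$.

For $k\le d+1$, choose right orthogonal multiples $A_1,\dots,A_k$ of $A$ such that $A_b^{\rm T}A_b$ is diagonal, with $\sigma_i^2$ in position $(i-1)k+b$ whenever that position is at most $d$. Then $\Delta(A_1,\dots,A_k)\ge\prod_{t=1}^d\tau_{\lceil t/k\rceil}$, and (4) gives

$$\sum_{l\le r}x_l\min(kl,d)\le\log Q+k\log L. \tag{A.5}$$

Now take $k=\lceil d/s\rceil$ and $w=ks-d+1\in[1,s]$, so that $wk+(s-w)(k+1)=s+d-1$. We claim that, for $1\le l\le r$,

$$w\min(kl,d)+(s-w)\min\{(k+1)l,d\}\ge l(s+d-l)=sd-(s-l)(d-l). \tag{A.6}$$

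If $(k+1)l\le d$, the left side is $l(s+d-1)$. If $kl\ge d$, it is $sd$. Otherwise $e=d-kl$ lies in $[1,l-1]$, and the left side is $sd-we$. In that case $w=k(s-l)-e+1\le k(s-l)$ and $ke\le(k-1)l+e=d-l$. This proves (A.6).

Add (A.5) for $k$ and $k+1$ with weights $w$ and $s-w$. Since $\sum_{i\le l}(s+d+1-2i)=l(s+d-l)$, we obtain

$$\prod_{i\le r}\tau_i^{s+d+1-2i}\le Q^sL^{s+d-1}.$$

By (A.3),

$$|R^*|\le CQ^sL^{s+d-1}\Big\{\int_0^{QL}\frac{d\sigma}{\max(1,\sigma)}\Big\}^r\le CQ^sL^{s+d-1}\log^d(2QL).\qquad∎$$

### Proof of Proposition 4

Let $w$ be the total mass, and let

$$\mathcal T=\{\ell\in\mathcal L:\nu(|\ell|>1)\le w/(2N)\}.$$

This set contains a neighborhood of zero. It is also bounded. Otherwise it would contain a sequence with $\|\ell_i\|\to\infty$ and $\ell_i/\|\ell_i\|\to\ell\ne0$. As $\ell\neq0$ almost everywhere, we would get $\nu(|\ell_i|>1)\to w$.

As in Auerbach's lemma, choose $\ell_1,\dots,\ell_N\in\mathcal T$ whose determinant in a fixed basis has at least half the largest possible absolute value. Their cell $\mathcal E$ has mass at least $w/2$. By Cramer's rule, every $\ell\in\mathcal T$ has coefficients of absolute value at most $2$ in the basis $\ell_1,\dots,\ell_N$, so $|\ell|\le2N$ on $\mathcal E$. Hence, if $\ell\in\mathcal L$, $A^*\in\mathcal E$ and $\ell(A^*)\ne0$, then $3N\ell/|\ell(A^*)|\notin\mathcal T$. That is,

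$$\nu\{|\ell|>|\ell(A^*)|/(3N)\}>w/(2N). \tag{A.7}$$

Fix $A_1^*,\dots,A_k^*\in\mathcal E$ and write $\Delta^*=\Delta(A_1^*,\dots,A_k^*)$. By the Cauchy–Binet formula, $\Delta^2$ is the sum of the squares of all minors of the stacked matrix $(A_1;\dots;A_k)$, including the empty minor $1$. Some minor $g$ therefore satisfies $|g(A_1^*,\dots,A_k^*)|\ge c\Delta^*$, and $|g|\le\Delta$ everywhere.

By Laplace expansion, $g$ belongs to $\mathcal L$ as a function of each argument. Applying (A.7) to one argument after another gives

$$\nu^{\otimes k}\{\Delta\ge c(3N)^{-k}\Delta^*\}\ge\{w/(2N)\}^k.$$

Thus $w^k(\Delta^*)^{q-d}\le CQ^{q-d}$, and so $\Delta^*\le CQL^k$. The case $k=1$ shows that the closed set $\mathcal E$ lies in the stated ball. Proposition 3, with $CQ$ in place of $Q$, bounds its volume. ∎

### Proof of Proposition 5

The conditional mean of $h$ given its first observation is

$$h_1=\tfrac12u\big\{(\phi\otimes\psi)\Pi F_1-\phi\otimes\Pi F_\psi-\Pi F_\phi\otimes\psi+\Pi F_{\phi\otimes\psi}\big\},$$

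with the functions evaluated at $WB$. Since $\Pi$ is a contraction of $L^2$, (A.1) gives $E\|h_1\|^2\le C$ and $E\|h\|^2\le C\int K_R^2\le C|R|$. By Hoeffding's decomposition, the mean squared error of a block average is at most

$$C(m/n+m^2|R|/n^2)\le Cm^2|R|/n^2,$$

where we used $|R|\ge n$. By Chebyshev's inequality, each block errs by more than $Cm|R|^{1/2}/n$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-m/8}$.

For uniformity, note that for all values of the observations

$$\|h_{B,R}-h_{B',R'}\|\le C\big(|R\triangle R'|+n^{3sd+3}\|B-B'\|\big).$$

Cells are intersections of $2N$ level sets from a finite-dimensional space of functions, so they form a Vapnik–Chervonenkis class of bounded dimension. Under any probability measure, such a class has $L^1$ covering number at most $C\epsilon^{-C}$ at radius $\epsilon$ (Dudley, 1978). Apply this to the uniform law on $\{\|A\|\le n^3\}$.

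An admissible set involves $O(\log n)$ cells. So there are $\exp(C\log^2n)$ pairs $(B,R)$, with $R$ admissible, that approximate every such pair with $|R\triangle R'|\le1/n$ and kernel error at most $C/n$. A union bound over these pairs and over $(\mathcal D,j)$ gives failure probability at most $p^{s+1}\exp(C\log^2n-m/8)\le n^{-2}$. ∎

### Proof of Theorem 1

Work on the event of Proposition 5. The error there is at most $C\rho\log^{d/2+4}n\le\lambda/2$.

By Proposition 2 and Markov's inequality, $S_{j,k}(B)\le Cp$ for all $j\notin\mathcal D$ and $k\le d+1$, outside a set $\mathcal N$ of measure at most $\eta$. This set depends on neither $n$ nor the link. Put

$$Q=p^{1/(q-d)},\qquad L=(n^2/Q^s)^{1/(s+q-1)}\ge1.$$

Then $QL\le n^2$, $L^{-(q-d)}\le\rho^2$ and $Q^sL^{s+d-1}=n^2L^{-(q-d)}\le n^2\rho^2$.

Fix $B\notin\mathcal N$ and $j$. Apply Proposition 4 to $\nu_{j,B}$, with $CQ$ in place of $Q$. Remove the resulting cell from the measure, which preserves the moment bounds, and repeat. Stop when the remaining mass is below $L^{-(q-d)}$, or after $\lceil\log_2n\rceil$ steps. In either case the remaining mass is at most $C\rho^2$.

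The union $R_j$ of $R_0$, these cells and their negatives has volume at most $Cn^2\rho^2\log^{d+1}n$, and it is admissible for $n\ge n_0$. Under $H_{0,\mathcal D}(B)$, Proposition 1 gives $\|\theta_{j,R_j}(B)\|\le C\rho$. Hence $\hat\delta_j\le C\rho+\lambda/2\le\lambda$ for all $j$, which proves part 1.

Every admissible set contains $R_0$. Proposition 1 therefore gives $\hat\delta_j\ge\delta_j-C\omega_j(n)-\lambda/2$, which proves part 2. For regular $Z_j$ we have $C\omega_j(n)\le\lambda$. ∎

### Proof of Theorem 2

We first treat the second term of (1). Put $Q=p^{1/(q-d)}$ and

$$L=C_1\max\{1,(n^2/Q^s)^{1/(s+q-1)}\},$$

where $C_1\ge2$ is chosen in Step 4. The constants before that choice do not depend on $C_1$.

*Step 1: assigning loadings to rows.* Fix a subspace of $\mathbb R^q$ of dimension $q-d+1$. Its unit sphere meets the column space of every $B$. This sphere has dimension $q-d$, and $p-s\ge p/(s+1)$, so it has a $C/Q$-net $\{v_k:k\notin\mathcal D\}$. Choose measurably a row $j=j(B)$ and a unit vector $v$ in the column space of $B$ with $\|v-v_j\|\le C/Q$.

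For a unit vector $x$, let $\Lambda_x=I-(1-Q^{-1})xx^{\rm T}$. Define

$$\mathcal S_k(\xi)=\min\{1,L/\Delta(\xi\Lambda_{v_k})\}^{s+q},\qquad \Omega_B=\{A:\Delta(AB^{\rm T}\Lambda_v)\le L\}.$$

By (A.4), a linear change of variables and a dyadic sum,

$$a:=\int\mathcal S_k\asymp Q^sL^{s+q-1},\qquad |\Omega_B|\asymp Q^sL^{s+d-1}.$$

Suppose $\xi=AB^{\rm T}+VB_\perp^{\rm T}$ with $A\in\Omega_B$. We have $\|\Lambda_v^{-1}\Lambda_{v_j}\|\le C$, and $\det(I+T_1+T_2)\le\det(I+T_1)\det(I+T_2)$ for $T_1,T_2\succeq0$. Therefore $\Delta(\xi\Lambda_{v_j})\le C\Delta(\xi\Lambda_v)\le CL\Delta(V)$, and

$$1\le1/\mathcal S_j(\xi)\le C\Delta(V)^{s+q}.$$

Let $\varphi$ be a real radial Schwartz function on $\mathbb R^{s\times(q-d)}$ whose Fourier transform equals $1$ on the unit ball. Put $g_B(\xi)=I(\xi B\in\Omega_B)\varphi(\xi B_\perp)$. The last display gives $a_B:=\int g_B^2/\mathcal S_j\asymp|\Omega_B|$.

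*Step 2: random functions.* Let $\mathbb W_k$, $k\notin\mathcal D$, be independent white noises on $\mathbb R^{s\times q}$, and write $\operatorname{cas}=\cos+\sin$. Take jointly measurable versions of

$$G_k(w)=a^{-1/2}\int\mathcal S_k^{1/2}\operatorname{cas}\langle\xi,w\rangle\,d\mathbb W_k,\qquad H_B(t)=a_B^{-1/2}\int g_B\mathcal S_j^{-1/2}\operatorname{cas}\langle\xi B,t\rangle\,d\mathbb W_j.$$

Since $\mathcal S_k$ and $g_B$ are even, these Gaussian fields have variance one. For $\|w\|\le1$,

$$\begin{aligned}E\{G_j(w)G_j(w')\}&=a^{-1}\int\mathcal S_j(\xi)\cos\langle\xi,w-w'\rangle\,d\xi,\\ E\{G_j(w)H_B(w'B)\}&=(aa_B)^{-1/2}\int_{\Omega_B}\cos\langle A,(w-w')B\rangle\,dA.\end{aligned}\tag{A.8}$$

The second identity uses the choice of $\varphi$. At $w=w'$ it equals the constant

$$\kappa=|\Omega_B|(aa_B)^{-1/2}\asymp L^{-(q-d)/2},$$

and $\kappa\le1$ because it is a correlation.

*Step 3: the two hypotheses.* Let $W$ and the row vectors $U_k\in\mathbb R^q$ be independent, with fixed smooth densities supported in unit balls. Let $\mathbf e$ be the first coordinate vector and $\tau\in(0,1/2)$. For $k\notin\mathcal D$, set $X_{k,\cdot}=\zeta_k(\mathbf e^{\rm T}+\tau U_k)$. Given the fields, the null distribution is defined by

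$$\zeta_k=\operatorname{sgn}\{G_k(W)+\varepsilon_k\},\qquad Y=\operatorname{sgn}\{H_B(WB)+\varepsilon_0\},$$

with independent standard normal errors. It satisfies $H_{0,\mathcal D}(B)$, and its design does not depend on $B$.

The alternative differs only in that $\zeta_j=\operatorname{sgn}(\varepsilon^*)$. Here $(\varepsilon^*,\varepsilon_0)$ is centered normal with variances $2$ and $1$ and covariance $\kappa$, and is independent of $W$, the $U_k$ and the other errors. If $\|B^{\rm T}\mathbf e\|>\tau$, then $\zeta_j=\operatorname{sgn}(X_{j,\cdot}BB^{\rm T}\mathbf e)$, so $Y\perp\!\!\!\perp X\mid Z_jB$.

Under both hypotheses, the rows outside $\mathcal D$ are independent given $W$, with densities at most $C\tau^{-q}$. Under the alternative, $Z_j$ has a fixed smooth density of compact support. So for $M$ large in terms of $\tau$, all these designs belong to $\mathcal P_M$, and $Z_j$ is regular under the alternative.

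*Step 4: the mixtures are close.* Fix $B$, integrate out the fields, and condition on $W^{(1)},\dots,W^{(n)}$. The $U_k$ and the rows other than $j$ have the same conditional law under both hypotheses, and are conditionally independent of the pairs $(\zeta_j^{(i)},Y^{(i)})$.

These $2n$ signs are the signs of a centered normal vector, with covariance $\Sigma_0\succeq I$ under the null and $\Sigma_1$ under the alternative. The two matrices differ only in the entries (A.8) for distinct observations, which vanish in $\Sigma_1$. The densities of $W-W'$ and $(W-W')B$ are bounded. By Plancherel's identity, the mean squares of these entries are at most $Ca^{-2}\int\mathcal S_j^2\le C/a$ and $C|\Omega_B|/(aa_B)\le C/a$.

The formula for normal relative entropy and Pinsker's inequality bound the conditional total variation distance by $2\|\Sigma_0-\Sigma_1\|$. The distance between the two mixtures is therefore at most $Cna^{-1/2}$. Choose $C_1$ so that this is at most $\gamma/2$.

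For each realization of the fields, validity bounds the null rejection probability, averaged over $B$, by $\alpha+\eta$. This holds even if the test uses $B$. So the power, averaged over the fields and $B$, is at most $\alpha+\eta+\gamma/2$.

*Step 5: the signal.* Fix the fields and write $H=H_B(WB)$. For a standard normal pair with correlation $x$, the derivative in $x$ of the joint distribution function equals the joint density (Plackett, 1954). Under the alternative this gives

$$E(\zeta_jY\mid W)=\frac2\pi\int_0^{\kappa/\sqrt2}\frac{e^{-H^2/\{2(1-x^2)\}}}{\sqrt{1-x^2}}\,dx\ge c\kappa e^{-H^2}.$$

Let $B'$ be any loading, and let $f'$ be the density of $WB'$. The entry $X_{j,1}$ is a coordinate of $\phi$. The corresponding coordinate of $F_\phi^{B'}$ vanishes, because row $j$ is symmetric and independent of $W$. Also $Y=\langle\psi(Y),\psi(1)-\psi(-1)\rangle/(1-e^{-2})$ and $F_1^{B'}\ge cf'$. Hence

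$$\|\theta_j(B')\|\ge cE\{uX_{j,1}YF_1^{B'}(WB')\}\ge c\kappa E\{f'(WB')e^{-H^2}\}.$$

Since $f'$ is supported in the unit ball, $E\{1/f'(WB')\}\le C$. The Cauchy–Schwarz and Jensen inequalities now give $\delta_j\ge c\kappa\exp(-E_WH^2)$, where $E_W$ averages over $W$ only.

The mean of $E_WH^2$ over the fields is one. Choose $\tau$ so that $\mu(\|B^{\rm T}\mathbf e\|\le\tau)\le\gamma/4$. With probability at least $1-\gamma/2$ over the fields and $B$, both $\|B^{\rm T}\mathbf e\|>\tau$ and $E_WH^2\le4/\gamma$. At some such realization the power is at most

$$(\alpha+\eta+\gamma/2)/(1-\gamma/2)\le\alpha+\eta+\gamma,$$

while $\delta_j\ge c\kappa\ge c\min\{1,(p^{s/2}/n^{q-d})^{1/(s+q-1)}\}$.

*Step 6: the term $n^{-1/2}$.* Set all fields to zero. Compare the alternative of Step 3 having $\kappa=c/\sqrt n$ with the same distribution having $\kappa=0$, which is null. Now $\|\Sigma_0-\Sigma_1\|^2=2n\kappa^2$, so Steps 4 and 5 apply when $c$ is small. The larger of the two signals is at least $c\min(1,\rho)$. ∎

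### Proof of Corollary 1

Since $p\ge2s$, there are sets $\mathcal D_1,\mathcal D_2$ of size $s$ with intersection $\mathcal A$. Exclude their two exceptional sets. On the event of Proposition 5, the proof of Theorem 1 shows that neither is rejected, so $\hat{\mathcal A}\subseteq\mathcal A$. On the same event, every $\mathcal D$ satisfying (5) is rejected. Under the additional condition, every accepted set therefore contains $\mathcal A$. ∎

### Proof of Theorem 3

We first prove the equivalence stated after (3). Clearly (3) implies $Y\perp\!\!\!\perp X\mid X_{\mathcal D,\cdot}$. Conversely, suppose the latter relation and (2) hold. Since the density is positive, $x\mapsto E(\psi\mid X=x)$ is almost everywhere invariant under each translation in $\{x:xB=0\}$ and in $\{x:x_{\mathcal D,\cdot}=0\}$. It is then invariant under their sum, which is $\{x:x_{\mathcal D,\cdot}B=0\}$. This gives (3).

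The proofs of Propositions 1, 2 and 5 apply unchanged when $W=Z=X$. By Proposition 5 and the Borel–Cantelli lemma, almost surely for all large $n$, each statistic is within $Cn^{-1/2}\log^3n$ of $\|\theta_{R_0}(B')\|$, uniformly in $B'$.

For an active row or column, Proposition 1 shows that $\theta(B')\ne0$ at every loading $B'$ in the relevant infimum. By continuity, compactness and uniform convergence, the infimum converges to a positive number. So the row or column is eventually selected.

For an inactive row, the equivalence above gives $\theta(B)=0$. For an inactive column $k$, the true $B$ has zero $k$th row, and $\theta(B)=0$ by (2). Apply the proof of Proposition 2 with $W$ replaced by its columns in $\mathcal B$, leaving $u$ and $\phi$ unchanged. It gives $\int\|A\|^{|\mathcal B|-d}\,d\nu_B<\infty$ for almost every $B$ supported on $\mathcal B$. Only finitely many energy measures are involved, and none depends on the link. For such $B$,

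$$\|\theta_{R_0}(B)\|=O\big(n^{-(|\mathcal B|-d)/(2sd)}\big)=o(1/\log n),$$

so the row or column is eventually not selected. ∎
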